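\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\cost}{\mathrm{cost}}
\allowdisplaybreaks
\title{A Universal Learner for Online Robust MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An agent that learns a robust Markov decision process (MDP) online sees only the nominal system, yet it is judged under dynamics that may lead to states it has never seen. Sublinear regret is therefore impossible in general. We ask whether a single algorithm can succeed wherever any algorithm does. Let $R^*$ be the regret over $K$ episodes of the best learner that is told the whole model except for the names of the actions. For $(s,a)$-rectangular $\ell_1$ uncertainty sets, we give a polynomial-time algorithm with regret $\tilde O(n+K((1+R^*)/n)^{1/3})$ on every instance, up to factors polynomial in the size of the MDP. Here $n$ is a freely chosen exploration budget. This trade-off is optimal, and the minimax regret over the instances with $R^*\le R$ is $\tilde\Theta(K^{3/4}R^{1/4})$. The same algorithm keeps $\sqrt K$ regret under the known sufficient conditions, and it yields a condition for learnability that is both necessary and sufficient. No such algorithm exists for $s$-rectangular $\ell_1$ sets, or for any $f$-divergence other than the $\ell_1$ distance.
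\end{abstract}

\section{Introduction}
A policy trained by reinforcement learning (RL) is often deployed under dynamics that differ from those it was trained on. The robust MDP accounts for this by scoring a policy on the worst transition kernel in a set around the nominal one \citep{iyengar,nilim,wiesemann}.

\citet{dong} posed the problem of minimizing regret in a robust MDP while interacting only with the nominal kernel. They stated $\tilde O(\sqrt K)$ bounds for three uncertainty sets: $(s,a)$-rectangular $\ell_1$, $s$-rectangular $\ell_1$, and KL. Their argument applies a bound on nominal visitation counts under a perturbed kernel. \citet{lu} pointed out this gap and proved that the regret can be linear. Later guarantees exclude the hard instances by an assumption, such as a vanishing minimal value \citep{lu} or a bounded ratio of worst-case to nominal visitation \citep{he}.

These assumptions are not necessary, and the agent cannot check them, because they concern states that it may never visit. An algorithm built for one of them can have linear regret on an instance where the uniformly random policy has none. This leads us to the following question:
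\begin{center}
\textit{Is there one algorithm that attains sublinear regret on every robust MDP\\ on which some algorithm does?}
\end{center}

On a fixed MDP, an algorithm that has the optimal policy written into it has no regret. We rule this out by hiding the names of the actions from the competitor, and we tell it everything else. We call the regret $R^*$ of the best such competitor the \emph{tailored regret}.

The answer separates the three sets of \citet{dong}. For $(s,a)$-rectangular $\ell_1$ sets it is yes. We determine the regret of such a universal learner as a function of $K$ and $R^*$, and we characterize the families of robust MDPs that can be learned online. For $s$-rectangular $\ell_1$ sets and for KL sets the answer is no. In fact $\ell_1$ is the only $f$-divergence for which it is yes. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering\small
\caption{Leading terms of regret bounds, without logarithmic factors. $S,A,H$ are the numbers of states, actions and steps, $\rho$ is the radius and $c>0$ is arbitrary. Rows marked $\dagger$ omit the dependence on $S,A,H,\rho$. All our upper bounds are for one algorithm with budget $n$.}\label{tab}
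\begin{tabular}{|c|c|c|c|}
\hline
&Uncertainty set&Requires&Regret\\\hline
\citet{lu}&$(s,a)$, $\ell_1$&vanishing minimal value&$H\sqrt{\min\{H,\rho^{-1}\}SAK}$\\\hline
\citet{he}&$(s,a)$, $\ell_1$&visitation ratio $C$&$H^2S^{3/2}\sqrt{CAK}$\\\hline
Ours, $n=K^{1/3}$&$(s,a)$, $\ell_1$&either of the above&$H^2S\sqrt{CAK}$\\\hline
Ours$^\dagger$&$(s,a)$, $\ell_1$&nothing&$n+K((1+R^*)/n)^{1/3}$\\\hline
Ours$^\dagger$&$(s,a)$, $\ell_1$&$R^*\le R$&$\Theta(K^{3/4}R^{1/4})$\\\hline
Ours$^\dagger$&$s$, $\ell_1$&$R^*\le1$&$\Omega(K)$\\\hline
Ours$^\dagger$&$(s,a)$, any other $f$&$R^*\le1$&$\Omega(K^{1-c})$\\\hline
\end{tabular}
\end{table}

\section{Related work}
\paragraph{Online RL with robust MDP}
The closest works are \citet{lu} and \citet{he}. Each gives a sufficient condition for learning, and hard instances based on states that the nominal system rarely or never visits. Our lower bounds also use such states, but every instance in them is easy for a tailored learner. \citet{he} ask under what conditions online robust learning is efficient. Corollary~\ref{cor:char} answers this exactly for $\ell_1$ sets. \citet{ghosh} study $\chi^2$ and KL sets (see Remark~\ref{rem:chi}), and \citet{latham} study average reward under a lower bound on the transition probabilities. To our knowledge, no earlier work on robust MDPs competes with the best learner for each instance.

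\paragraph{Instance optimality}
Comparison with an algorithm that knows the instance up to relabeling is established in distribution estimation \citep{orlitsky,valiant} and in bandits \citep{simchowitz}. We borrow this benchmark.

\paragraph{Policy search and exploration}
Several parts of our algorithm are known. It builds a policy backward in time \citep{bagnell} and keeps a baseline where data are scarce \citep{petrik,laroche}. It explores with inverse counts \citep{menard}, switches explicitly between exploring and exploiting \citep{kearns}, and uses optimism with the $(1+1/H)$ recursion of \citet{azar}. The splitting of an $\ell_1$ worst case into a trimmed mean and a minimum is known in robust optimization \citep{jiang,rahimian}. \citet{lu} exploit it when the minimum is zero. We use it when the minimum cannot be learned.

\section{Robust MDP and uncertainty sets}
\paragraph{Robust Markov decision process}
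A robust MDP $\gM$ has a set $\gS$ of $S$ states, $A$ actions, horizon $H$ and initial state $s_1$. At step $h$, the pair $(s,a)$ gives a random reward in $[0,1]$ with mean $r_h(s,a)$ and has nominal next-state distribution $P_h^o(s,a)$. A policy $\pi$ assigns an action distribution $\pi_h(s)$ to each $(h,s)$. Its value under a kernel $P$ is $V_h^{\pi,P}$. Given an uncertainty set $\gP$, the robust values are
\[
V_h^\pi(s)=\min_{P\in\gP}V_h^{\pi,P}(s),\qquad V_h^*(s)=\max_\pi V_h^\pi(s).
\]
We write $V^\pi=V_1^\pi(s_1)$ and $V^*=V_1^*(s_1)$. The symbols $\Prb^\pi,\E^\pi$ refer to the nominal kernel, and $\Prb^{\pi,P},\E^{\pi,P}$ to the kernel $P$. For vectors $q,W$ on $\gS$, we write $qW=\sum_sq(s)W(s)$.

\begin{defn}[Rectangular $\ell_1$ sets, as in \citet{dong}]
Let $\rho\in[0,2]$. The $(s,a)$-rectangular set consists of the kernels with $\|P_h(s,a)-P_h^o(s,a)\|_1\le\rho$ for all $h,s,a$. The $s$-rectangular set consists of those with $\sum_a\|P_h(s,a)-P_h^o(s,a)\|_1\le A\rho$ for all $h,s$.
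\end{defn}

Unless we say otherwise, the set is the $(s,a)$-rectangular one and $\theta=\rho/2$. Let $\sigma_p(W)$ be the minimum of $qW$ over distributions $q$ with $\|q-p\|_1\le\rho$. The robust Bellman equation \citep{iyengar} reads
\[
Q_h^\pi(s,a)=r_h(s,a)+\sigma_{P_h^o(s,a)}(V_{h+1}^\pi),\qquad V_h^\pi(s)=\langle\pi_h(s),Q_h^\pi(s,\cdot)\rangle,\qquad V^\pi_{H+1}=0.
\]

\paragraph{Learning protocol and regret}
A learner knows $S,A,H,K,\rho$. It knows neither the rewards nor the transitions. In episode $k$ it chooses a policy $\pi_k$, possibly at random, and observes a nominal trajectory with its rewards. Its regret is $\Reg(K)=\sum_{k=1}^K(V^*-V^{\pi_k})$.

\begin{defn}[Tailored regret]
A \emph{relabeling} of $\gM$ is obtained by permuting the actions separately at each $(h,s)$. The tailored regret of $\gM$ is
\[
R^*=\inf_{\text{learners}}\ \max_{\text{relabelings }\gM'\text{ of }\gM}\ \E_{\gM'}\Reg(K).
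\]
\end{defn}
The learner in this infimum may depend on $\gM$. Hence $R^*$ is at most any expected regret bound that holds under an assumption which $\gM$ satisfies and which ignores the names of the actions. The two known assumptions are of this kind:
\begin{itemize}
\item \emph{Vanishing minimal value} \citep{lu}: $\min_sV_h^*(s)=0$ for all $h$.
\item \emph{Visitation ratio $C$} \citep{he}: for every $\pi$, some $P\in\gP$ with $V_1^{\pi,P}(s_1)=V^\pi$ satisfies $\Prb^{\pi,P}(s_h=s)\le C\,\Prb^\pi(s_h=s)$ for all $h,s$.
\end{itemize}

\begin{defn}[Reach and cost]
For $U\subseteq[H]\times\gS$, let $V_U^*$ be the largest $V^\pi$ over the policies that are uniformly random at every $(h,s)\in U$. Define
\[
\reach(U)=\max_\pi\Prb^\pi\big((h,s_h)\in U\text{ for some }h\big),\qquad\cost(U)=V^*-V_U^*.
\]
\end{defn}

\section{Algorithm}
Under an $(s,a)$-rectangular set, some optimal policy is deterministic. Nevertheless, a universal learner has to play stochastic policies.

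\begin{claim}[Failure of deterministic policies]\label{claim}
There is a robust MDP with $S=A=H=2$ and $R^*=0$ such that every learner that plays only deterministic policies has expected regret at least $\rho K/8$ on one of its relabelings.
\end{claim}
The proof is in Appendix~\ref{app:claim}. The claim applies to greedy value iteration, such as the algorithm of \citet{he}. Our algorithm instead acts uniformly until it has evidence for doing something else.

\subsection{Robust optimism with a uniform default}
\paragraph{Trimmed values}
Define the trimmed mean
\[
T_p(W)=\min\Big\{qW:\ 0\le q\le p,\ \textstyle\sum_sq(s)=1-\theta\Big\}.
\]
It discards the mass $\theta$ on which $W$ is largest. For a policy $\pi$, set $W_{H+1}^\pi=0$ and
\[
G_h^\pi(s,a)=r_h(s,a)+T_{P_h^o(s,a)}(W_{h+1}^\pi),\qquad W_h^\pi(s)=\langle\pi_h(s),G_h^\pi(s,\cdot)\rangle.
\]
These values lie in $[0,H-h+1]$. Lemma~\ref{lem:trim} shows that
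\begin{equation}\label{eq:split}
Q_h^\pi=G_h^\pi+c_h^\pi,\qquad V_h^\pi=W_h^\pi+c_h^\pi,\qquad c_h^\pi=\theta\sum_{t>h}\min_sW_t^\pi(s).
\end{equation}
The number $c_h^\pi$ can depend on unreachable states, so the agent may be unable to estimate any robust value. However, $c_h^\pi$ is the same for all actions, and $G_h^\pi(s,a)$ depends only on nominal trajectories that start from $(h,s,a)$. The agent can therefore improve a policy without knowing its value.

\paragraph{Empirical models}
Phase 1 has $H$ stages of $\lfloor n/H\rfloor$ episodes each, and Phase 2 uses the remaining episodes. Each stage, and Phase 2, starts a new data set. Let $N_t(s,a)$, $\hat r_t(s,a)$ and $\hat P_t(s,a)$ be the counts and empirical means in the current data set at the start of an episode. Unvisited pairs get reward $0$ and an arbitrary distribution. We write $\hat\E^\pi,\hat\Prb^\pi$ for the empirical model. With $\beta/0=\infty$, put
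\[
\iota=\log\frac{16(SAH)^2K}{\delta},\qquad\beta=4HS\iota,\qquad u_t(s,a)=\min\Big\{1,\frac{\beta}{N_t(s,a)}\Big\},\qquad Z=\sum_tu_t(s_t,a_t).
\]
The sum is over $t\le h$ in stage $h$ and over $t\le H$ in Phase 2. We write $Z_k$ when the episode matters.

\paragraph{Phase 1: improving on the uniform policy}
The stages run in the order $h=H,\dots,1$, and stage $h$ fixes the component $\hat\pi_h$ of a policy $\hat\pi$. In each episode of stage $h$, the agent plays a maximizer of $\hat\E^\pi Z$ at steps $1,\dots,h$ and plays $\hat\pi$ afterwards.

At the end of the stage, let $m_h(s)=\min_aN_h(s,a)$. If $m_h(s)=0$, then $\hat\pi_h(s)$ is uniform. Otherwise, for each $a$, take the first $m_h(s)$ trajectories through $(h,s,a)$, from step $h$ on. We call these \emph{tails}. Let $\nu_t(x,a')$, $\nu_t(x)$, $\check r_t$ and $\check P_t$ be the counts and empirical means of these tails alone. On the states and actions they visit, compute backward from $\check W_{H+1}=0$
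\begin{equation}\label{eq:eval}
\check G_t(x,a')=\check r_t(x,a')+T_{\check P_t(x,a')}(\check W_{t+1}),\qquad
\check W_t(x)=\sum_{a'}\frac{\nu_t(x,a')}{\nu_t(x)}\check G_t(x,a').
\end{equation}
This gives one estimate $\check G_h(s,a)$ for each $a$. The policy $\hat\pi_h(s)$ plays a maximizer of $\check G_h(s,\cdot)$ if
\begin{equation}\label{eq:rule}
\max_a\check G_h(s,a)-\frac1A\sum_a\check G_h(s,a)\ge2\alpha_h(s),\qquad\text{where }\alpha_h(s)=2H^2\sqrt{\frac{SA\iota}{m_h(s)}},
\end{equation}
and it is uniform otherwise.

\paragraph{Phase 2: guarded optimism}
Committing to $\hat\pi$ would already give a universal learner. Phase 2 keeps that guarantee and adds the $\sqrt K$ rate under the known assumptions. Define
\[
b_h=2\sqrt{Hu_h}+2Hu_h,\qquad(\gB_hW)(s,a)=\min\big\{H,\ \hat r_h(s,a)+b_h(s,a)+T_{\hat P_h(s,a)}(W)\big\}.
\]
In each episode we compute two policies, backward from $\bar W_{H+1}=\tilde W_{H+1}=0$.
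\begin{itemize}
\item The \emph{optimistic} policy $\bar\pi$ is deterministic and greedy for $\bar G_h=\gB_h\bar W_{h+1}$. We set $\bar W_h(s)=\max_a\bar G_h(s,a)$.
\item The \emph{guarded} policy $\tilde\pi$ uses $\tilde G_h=\gB_h\tilde W_{h+1}$. Call $a$ \emph{certified} at $(h,s)$ if
\[
\hat\E^{\tilde\pi}\Big[\textstyle\sum_{t\ge h}u_t(s_t,a_t)\ \Big|\ s_h=s,\ a_h=a\Big]\le n^{-2/3}.
\]
Among $\hat\pi_h(s)$ and the point masses on certified actions, $\tilde\pi_h(s)$ is the one with the largest mean of $\tilde G_h(s,\cdot)$. This mean is $\tilde W_h(s)$.
\end{itemize}
Call $(h,s)$ \emph{blocked} if $\bar\pi_h(s)$ is not certified. Let $\Pi_k$ be the set of policies that agree at each $(h,s)$ with $\bar\pi$ or with $\tilde\pi$, and let
\begin{equation}\label{eq:pk}
p_k=\max_{h}\max_{\pi\in\Pi_k}\hat\Prb^\pi\big((h,s_h)\text{ is blocked}\big).
\end{equation}
Algorithm~\ref{alg} explores only when $p_k$ is large. Every step is a sort or a dynamic program, so it runs in polynomial time.

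\begin{algorithm}[h]
\caption{Robust Optimism with a Uniform Default}\label{alg}
\begin{algorithmic}
\STATE Input: integer budget $1\le n\le K$, confidence $\delta\in(0,1]$.
\FOR{$h=H,\dots,1$}
\STATE Run the $\lfloor n/H\rfloor$ episodes of stage $h$. Fix $\hat\pi_h$ by \eqref{eq:eval} and \eqref{eq:rule}.
\ENDFOR
\FOR{each remaining episode $k$}
\STATE Compute $\bar\pi$, $\tilde\pi$ and a maximizer $(h,\pi)$ in \eqref{eq:pk}.
\IF{$p_k\le n/K$}
\STATE Play $\tilde\pi$.
\ELSE
\STATE Play $\pi$ before step $h$, $\bar\pi$ at step $h$, and $\tilde\pi$ afterwards. Call this episode a \emph{test}.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}
\subsection{Results under $(s,a)$-rectangular $\ell_1$ uncertainty set}

\begin{thm}[Universal regret bound]\label{thm:up}
On every robust MDP, Algorithm~\ref{alg} satisfies both of the following with probability at least $1-\delta$.
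\begin{enumerate}
\item[(a)] Without any assumption,
\[
\Reg(K)=O\Big(Hn+H^4S^2A\iota^2\,K\Big(\frac{1+R^*}{n}\Big)^{1/3}\Big).
\]
\item[(b)] If the MDP has visitation ratio $C$, or if it has vanishing minimal value and we set $C=1$, then
\[
\Reg(K)=O\big(H^2S\iota\sqrt{CAK}+CH^6S^2A\iota^2\,n\big).
\]
\end{enumerate}
\end{thm}

\begin{rem}
The algorithm is not given $R^*$ or $C$, and it is not told whether an assumption holds. For $n\le K^{1/3}$, part (b) has the leading dependence on $K$ and $C$ of the specialized algorithms. Under vanishing minimal value, \citet{lu} have a better dependence on $S$ and $H$.
\end{rem}

The proof is in Appendix~\ref{app:up}. Part (a) rests on two facts. First, even a tailored learner cannot beat uniform play on states that it has not seen. This gives $\cost(U)\le R^*(\reach(U)+1/K)$ for every $U$. Second, for every $\epsilon$ at once, $\hat\pi$ is within $\epsilon$ of $V_U^*$ for a set $U$ whose reach is of order $1/(n\epsilon^2)$. Balancing $\epsilon$ against $R^*/(n\epsilon^2)$ gives the cube root. The next theorem shows that this rate is the right one.

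\begin{thm}[Optimality of the trade-off]\label{thm:low}
Let $\rho\in(0,2)$, $K\ge1$, $R\ge1$ and $n>0$. There are robust MDPs $\gM_0,\gM_1,\gM_2$ with $S=3$, $A=2$ and $H=4$ that have the following properties. The MDP $\gM_0$ has $R^*\le1$ and visitation ratio $2/(2-\rho)$. The other two have $R^*\le R$. Every learner with expected regret at most $n$ on $\gM_0$ satisfies, on $\gM_1$ or on $\gM_2$,
\[
\E\,\Reg(K)\ge\frac{\rho K}{64}\min\big\{1,(R/n)^{1/3}\big\}.
\]
\end{thm}

In the construction (Appendix~\ref{app:low}), an unreachable state decides whether exploration is free or costly. A tailored learner knows which is the case, and a universal learner never finds out directly.

\begin{cor}[Minimax rate]
Let $\rho\in(0,2)$ and $1\le R\le\rho K/64$. The minimax expected regret over the robust MDPs with $R^*\le R$ is $\tilde O(H^4S^2A\,K^{3/4}R^{1/4})$. For $S=3$, $A=2$ and $H=4$, it is at least $(\rho K/64)^{3/4}R^{1/4}$.
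\end{cor}
\begin{proof}
Use Theorem~\ref{thm:up}(a) with $n=\lceil K^{3/4}R^{1/4}\rceil$ and $\delta=1/K$. Use Theorem~\ref{thm:low} with $n=(\rho K/64)^{3/4}R^{1/4}$.
\end{proof}

\begin{rem}
The choice of $n$ cannot be avoided. For example, a learner with regret $\tilde O(\sqrt K)$ under a bounded visitation ratio has regret $\tilde\Omega(K^{5/6})$ on some instance with $R^*\le1$. Algorithm~\ref{alg} with $n=\lceil\sqrt K\rceil$ attains both rates.
\end{rem}

Call a family of robust MDPs, of possibly different sizes, \emph{learnable} if there are constants $B,c>0$ and a learner with $\E\,\Reg(K)\le B(SAH)^BK^{1-c}$ for all members and all $K$.

\begin{cor}[Characterization of learnability]\label{cor:char}
A family of $(s,a)$-rectangular $\ell_1$ robust MDPs that is closed under relabeling is learnable if and only if there are $B,c>0$ such that
\[
\cost(U)\le B(SAH)^B\,\reach(U)^c\qquad\text{for every member and every }U\subseteq[H]\times\gS.
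\]
Algorithm~\ref{alg} with $n=\lceil K^{1/3}\rceil$ and $\delta=1/K$ learns every such family.
\end{cor}
In words, online robust learning is possible exactly when little is lost by acting at random on the states that are hard to reach.

\subsection{Results under $s$-rectangular uncertainty set}
With a budget shared between actions, the mass that nature moves to the worst state depends on the policy. The minimum in \eqref{eq:split} then no longer cancels.

\begin{thm}[No universal learner for $s$-rectangular sets]\label{thm:s}
Let $\rho\in(0,2)$. There are two $s$-rectangular $\ell_1$ robust MDPs with $S=A=H=2$ and $R^*\le1$ for all $K$, such that every learner has expected regret at least $\min\{\rho,2-\rho\}K/8$ on one of them.
\end{thm}

\subsection{Results under other divergences}
Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$, and suppose that $f$ is not affine on any neighborhood of $1$. Put $f(0)=\lim_{t\downarrow0}f(t)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$. With $\infty\cdot0=0$, define
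\[
D_f(q\|p)=\sum_{s:p(s)>0}p(s)f\Big(\frac{q(s)}{p(s)}\Big)+f'(\infty)\sum_{s:p(s)=0}q(s).
\]
Consider the $(s,a)$-rectangular set given by $D_f(P_h(s,a)\|P_h^o(s,a))\le\rho$. We assume $0<\rho<f(0)+f'(\infty)$, since a larger radius allows every kernel.

\begin{thm}[Only $\ell_1$ has a universal learner]\label{thm:f}
Suppose that $D_f$ is not a multiple of the $\ell_1$ distance, and let $c\in(0,1)$. For every $K$ there are two robust MDPs with this uncertainty set, $S\le4$, $A=2$, $H=O(\log2K)$ and $R^*\le1$, such that every learner has expected regret $\Omega(K^{1-c})$ on one of them. The constants depend only on $f$, $\rho$ and $c$.
\end{thm}

\begin{rem}
In the proofs of Theorems~\ref{thm:s} and~\ref{thm:f} (Appendices~\ref{app:s} and~\ref{app:f}), one learner has regret at most $1$ on all relabelings of the first member of every pair, and another does so for the second member. So these uncertainty sets have two learnable families whose union is not learnable. By Corollary~\ref{cor:char}, this cannot happen for $(s,a)$-rectangular $\ell_1$ sets.
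\end{rem}

\begin{rem}\label{rem:chi}
For KL and $\chi^2$ sets the proof gives regret at least $K/8$. This is incompatible with an assumption-free $\sqrt K$ bound that is polynomial in $H$, such as the one stated for $\chi^2$ sets by \citet{ghosh}. \citet{he} gave earlier hard instances for these two sets.
\end{rem}

\section{Conclusion and future directions}
For $(s,a)$-rectangular $\ell_1$ uncertainty, one algorithm learns every learnable family of robust MDPs that is closed under relabeling. Its regret is optimal in $K$, $n$ and $R^*$ up to logarithmic factors. The reason is that unreachable states affect the value of a policy, but not the ranking of its actions at reachable states. The $s$-rectangular set and the other $f$-divergences have no such algorithm.

Our bounds do not match in $S$, $A$, $H$ or $\rho$, and we have not tried to optimize these factors. Since \eqref{eq:split} does not need a small state space, it would also be interesting to find a universal learner with function approximation.

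\appendix
\section{Proofs of Theorem~\ref{thm:up} and Corollary~\ref{cor:char}}\label{app:up}
\subsection{Good events}
Let $\Lambda=3SAH\beta\iota=12H^2S^2A\iota^2$. We define three events.
\begin{itemize}
\item $\gG^p$: in every data set, whenever $N=N_t(s,a)\ge1$, every $s'$ satisfies
\[
|\hat P_t(s'\mid s,a)-P_t^o(s'\mid s,a)|\le\sqrt{2P_t^o(s'\mid s,a)\iota/N}+\iota/N.
\]
In Phase 2 we also have $|\hat r_t(s,a)-r_t(s,a)|\le\sqrt{\iota/N}$.
\item $\gG^z$: in every data set, $\sum_k\E^{\pi_k}Z_k\le\Lambda$. The sum is over the episodes of that data set, and each expectation is over a fresh trajectory.
\item $\gG^e$: for every $(h,s,a)$ and $j\le K$, the sequence of stage-$h$ tails from $(h,s,a)$ has the following properties. Over its first $j$ visits to any $(t,x,a')$, the mean reward is accurate to $\sqrt{\iota/j}$, and the empirical distribution function of $W_{t+1}^{\hat\pi}(s_{t+1})$ is uniformly accurate to $\sqrt{\iota/j}$. Over its first $j$ visits to any $(t,x)$ with $t>h$, the mean of $G_t^{\hat\pi}(x,a_t)$ is within $H\sqrt{\iota/j}$ of $W_t^{\hat\pi}(x)$.
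\end{itemize}

\begin{lem}[Good event]
The event $\gG=\gG^p\cap\gG^z\cap\gG^e$ has probability at least $1-\delta$.
\end{lem}
\begin{proof}
Put $\delta'=(SAH)^2Ke^{-\iota}=\delta/16$. Bernstein's and Hoeffding's inequalities, with a union bound over the $H+1$ data sets, the indices and the values of $N$, show that $\gG^p$ fails with probability at most $6\delta'$.

Within a data set, the realized values of $Z_k$ satisfy $\sum_kZ_k\le SAH\sum_{j=0}^{K-1}\min\{1,\beta/j\}\le SAH\beta\iota$. Any $X\in[0,1]$ has $\E e^{-X}\le e^{-\E X/2}$. So $\exp\sum_k(\E^{\pi_k}Z_k/(2H)-Z_k/H)$ has mean at most $1$. With probability at least $1-e^{-\iota}$ we get $\sum_k\E^{\pi_k}Z_k\le2\sum_kZ_k+2H\iota\le\Lambda$. Hence $\gG^z$ fails with probability at most $2\delta'$.

For $\gG^e$, condition on the stages that precede stage $h$. This fixes $\hat\pi_{h+1},\dots,\hat\pi_H$, and with them the functions in the definition. The tails from $(h,s,a)$ are then i.i.d., and each average is over $j$ i.i.d.\ draws. We use Hoeffding's inequality and the bound $\Prb(\sup_v|\hat F_j(v)-F(v)|>x)\le2e^{-2jx^2}$ for empirical distribution functions \citep{massart}. Each of the at most $3(SAH)^2K$ statements fails with probability at most $2e^{-2\iota}$, for a total of at most $6\delta'$.
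\end{proof}
From now on, all statements about the algorithm are made on $\gG$.

\subsection{Design of the bonus function}
\begin{lem}\label{lem:bonus}
In Phase 2, for all $W\in[0,H]^{\gS}$ and at every $(s,a)$,
\[
\min\{H,\ r_h+T_{P_h^o}(W)\}\le\gB_hW\le r_h+T_{P_h^o}(W)+2b_h.
\]
Moreover, $\bar W_h\ge W_h^\pi$ for every $\pi$, $\bar G_h\ge\tilde G_h$, and $\bar W_h\ge\tilde W_h\ge W_h^{\hat\pi}$.
\end{lem}
\begin{proof}
For the display it suffices to show that $|\hat r_h-r_h|+|T_{\hat P_h}(W)-T_{P_h^o}(W)|\le b_h$. If $u_h=1$, the left side is at most $2H$. Otherwise $S\iota/N=u_h/(4H)$. Then $|\hat r_h-r_h|\le\sqrt{Hu_h}$, and by Lemma~\ref{lem:trim}(iii) the second term is at most
\[
H\|\hat P_h-P_h^o\|_1\le H\big(\sqrt{2S\iota/N}+S\iota/N\big)\le\sqrt{Hu_h}.
\]
The other claims follow by backward induction, because $T_p$ is monotone and $\hat\pi_h(s)$ is always available to the guarded policy.
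\end{proof}

\subsection{Regret analysis}
\begin{proof}[Proof of Theorem~\ref{thm:up}]
(a) We charge $H$ to each episode of Phase 1 and to each test. Lemma~\ref{lem:guard} then gives
\begin{equation}\label{eq:dec}
\Reg(K)\le Hn+(6H^2\Lambda+34H^3)Kn^{-1/3}+K(V^*-V^{\hat\pi}).
\end{equation}
Let $\Gamma=2^{14}H^{10}S^2A^2\iota^2$ and $\epsilon=(\Gamma(1+R^*)/n)^{1/3}$. If $\epsilon\le H$, Lemmas~\ref{lem:blind} and~\ref{lem:phase1} give
\[
V^*-V^{\hat\pi}\le\epsilon+R^*\Big(\frac{\Gamma}{n\epsilon^2}+\frac1K\Big)\le\epsilon+\frac{2R^*\Gamma}{n\epsilon^2}\le3\epsilon.
\]
If $\epsilon>H$, this bound is trivial. Substituting it into \eqref{eq:dec} proves (a).

(b) Fix an episode $k$ of Phase 2. Write $\pi=\pi_k$, which lies in $\Pi_k$, and let $d_h=\bar W_h-\tilde W_h\in[0,H]$. We have $\bar W_h(s)\le d_h(s)+\langle\pi_h(s),\bar G_h(s,\cdot)\rangle$. This is clear if $\pi_h(s)=\bar\pi_h(s)$, and it follows from $\bar G_h\ge\tilde G_h$ if $\pi_h(s)=\tilde\pi_h(s)$. By Lemma~\ref{lem:bonus},
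\begin{equation}\label{eq:star}
\bar W_h(s)\le d_h(s)+\big\langle\pi_h(s),\ r_h(s,\cdot)+2b_h(s,\cdot)+T_{P_h^o(s,\cdot)}(\bar W_{h+1})\big\rangle.
\end{equation}
We claim that there is a kernel $P$ with $\Prb^{\pi,P}(s_h=s)\le C\,\Prb^\pi(s_h=s)$ for all $h,s$, such that
\begin{equation}\label{eq:sum}
V^*-V^\pi\le\E^{\pi,P}\sum_h\big(d_h(s_h)+2b_h(s_h,a_h)\big).
\end{equation}

Suppose that the minimal value vanishes. Every policy $\pi'$ has $0\le W_t^{\pi'}\le V_t^*$, so $c_h^{\pi'}=0$ in \eqref{eq:split}. Hence $V^*-V^\pi\le(\bar W_1-W_1^\pi)(s_1)$. By \eqref{eq:star} and Lemma~\ref{lem:trim}(ii),
\[
\bar W_h-W_h^\pi\le d_h+\big\langle\pi_h,\ 2b_h+P_h^o(\bar W_{h+1}-W_{h+1}^\pi)\big\rangle.
\]
Unrolling this gives \eqref{eq:sum} with $P=P^o$.

Suppose instead that the visitation ratio is $C$, and let $P$ be the kernel that this assumption provides for $\pi$. Put $\bar V_h=\bar W_h+\theta\sum_{t>h}\min\bar W_t$. By \eqref{eq:split} and Lemma~\ref{lem:bonus}, $\bar V_1(s_1)\ge V^*$. By \eqref{eq:star} and Lemma~\ref{lem:trim}(i),
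\[
\bar V_h\le d_h+\langle\pi_h,\ r_h+2b_h+\sigma_{P_h^o}(\bar V_{h+1})\rangle\le d_h+\langle\pi_h,\ r_h+2b_h+P_h\bar V_{h+1}\rangle.
\]
Unrolling this and using $V_1^{\pi,P}(s_1)=V^\pi$ gives \eqref{eq:sum}.

Now sum \eqref{eq:sum} over Phase 2. By Lemma~\ref{lem:d}, the terms $d_h$ contribute at most $36CH^4\Lambda n$. By $\gG^z$ and the Cauchy--Schwarz inequality, the bonuses contribute at most $4H\sqrt{CK\Lambda}+4HC\Lambda$. Adding $Hn$ for Phase 1 proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
Suppose that the family is learnable, where we may take $c\le1$. It is closed under relabeling, so every member has $R^*\le B(SAH)^BK^{1-c}$ for every $K$. Apply Lemma~\ref{lem:blind} with $K=\lceil1/\reach(U)\rceil$, or with $K\to\infty$ if the reach is zero. This gives $\cost(U)\le4B(SAH)^B\reach(U)^c$.

Conversely, suppose that the condition holds. Lemma~\ref{lem:phase1} with $\epsilon=n^{-1/3}$ gives $V^*-V^{\hat\pi}\le n^{-1/3}+B(SAH)^B(\Gamma n^{-1/3})^c$. Substitute this into \eqref{eq:dec} with $n=\lceil K^{1/3}\rceil$. The complement of $\gG$ adds at most $H$ to the expected regret.
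\end{proof}

\begin{lem}[Unseen states]\label{lem:blind}
Every $U\subseteq[H]\times\gS$ satisfies $\cost(U)\le R^*(\reach(U)+1/K)$.
\end{lem}
\begin{proof}
Fix a learner and let $\lambda=\reach(U)$. Draw a relabeling $\gamma$ by choosing independent uniform permutations at the pairs in $U$ and the identity elsewhere. Relabeling changes neither $V^*$ nor $\lambda$. A policy $\pi$ in the relabeled MDP corresponds to a policy $\pi^\gamma$ in $\gM$. Let $\pi^U$ be uniform on $U$ and equal to $\pi$ elsewhere. For a fixed kernel, the value is affine in each $\pi_h(s)$ separately. By independence of the permutations,
\[
\E_\gamma V^{\pi^\gamma}\le\min_{P\in\gP}\E_\gamma V_1^{\pi^\gamma,P}(s_1)=\min_{P\in\gP}V_1^{\pi^U,P}(s_1)\le V_U^*.
\]

Let $E_k$ be the event that the first $k-1$ episodes avoid $U$. It has probability at least $(1-\lambda)^{k-1}$. The interaction does not depend on $\gamma$ until $U$ is visited. So, given $E_k$, the relabeling keeps its distribution and is independent of $\pi_k$. The regret of an episode is never negative, and therefore
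\[
\E\,\Reg(K)\ge\cost(U)\sum_{k=0}^{K-1}(1-\lambda)^k\ge\cost(U)\,\frac{K}{1+K\lambda}.
\]
The last step uses $(1-\lambda)^K\le1/(1+K\lambda)$. The maximum over relabelings is at least this average.
\end{proof}

\begin{lem}[Guarantee of Phase 1]\label{lem:phase1}
For every $\epsilon\in(0,H]$ there is a set $U$ with $\reach(U)\le\Gamma/(n\epsilon^2)$ and $V^{\hat\pi}\ge V_U^*-\epsilon$.
\end{lem}
\begin{proof}
If $n<H$, then $\hat\pi$ is uniform and we can take $U=[H]\times\gS$. So let $n\ge H$. Put $m=64H^6SA\iota/\epsilon^2$, which is at least $\beta$, and let $U=\{(h,s):m_h(s)<m\}$.

\emph{Reach.} Fix a policy $\pi$ and an episode $k$ of stage $h$. Let $\pi'$ follow $\pi$ before step $h$ and take a currently least sampled action at step $h$. Counts only grow, and $\pi_k$ maximizes $\hat\E Z_k$. Two uses of Lemma~\ref{lem:transfer} thus give
\[
\E^\pi\min\Big\{1,\frac{\beta}{m_h(s_h)}\Big\}\le\E^{\pi'}u_h(s_h,a_h)\le2e\,\hat\E^{\pi'}Z_k\le2e\,\hat\E^{\pi_k}Z_k\le33H\,\E^{\pi_k}Z_k.
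\]
The stage has at least $n/(2H)$ episodes. Averaging over them bounds the left side by $66H^2\Lambda/n$. On $U$ the integrand is at least $\beta/m$. Markov's inequality and a sum over $h$ give
\[
\reach(U)\le\frac{66H^3\Lambda m}{\beta n}=\frac{198H^4SA\iota\,m}{n}\le\frac{\Gamma}{n\epsilon^2}.
\]

\emph{Value.} Lemma~\ref{lem:eval} implies, whether or not \eqref{eq:rule} holds, that
\[
W_h^{\hat\pi}(s)\ge\frac1A\sum_aG_h^{\hat\pi}(s,a)\qquad\text{and}\qquad W_h^{\hat\pi}(s)\ge\max_aG_h^{\hat\pi}(s,a)-4\alpha_h(s).
\]
The first inequality also holds when $m_h(s)=0$. Outside $U$ we have $4\alpha_h(s)\le\epsilon/H$. Let $\pi$ be any policy that is uniform on $U$. Adding $c_h^{\hat\pi}$ to both sides gives
\[
V_h^{\hat\pi}(s)\ge\langle\pi_h(s),Q_h^{\hat\pi}(s,\cdot)\rangle-\epsilon/H\qquad\text{for all }(h,s).
\]
The map $\sigma_p$ is monotone and commutes with adding constants. Backward induction therefore gives $V_h^\pi\le V_h^{\hat\pi}+(H-h+1)\epsilon/H$.
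\end{proof}

\begin{lem}[Evaluation from tails]\label{lem:eval}
If $m_h(s)\ge1$, then $|\check G_h(s,a)-G_h^{\hat\pi}(s,a)|\le\alpha_h(s)$ for every $a$.
\end{lem}
\begin{proof}
Fix $(h,s,a)$, write $m=m_h(s)$, and drop the superscript $\hat\pi$. Recall that $0\le W_{t+1}\le H-1$. By $\gG^e$ and Lemma~\ref{lem:trim}(ii) and (iii), the visited pairs and states satisfy
\begin{align*}
|\check G_t-G_t|(x,a')&\le H\sqrt{\iota/\nu_t(x,a')}+\check P_t(x,a')\,|\check W_{t+1}-W_{t+1}|,\\
\nu_{t+1}(y)\,|\check W_{t+1}-W_{t+1}|(y)&\le\sum_{a'}\nu_{t+1}(y,a')\,|\check G_{t+1}-G_{t+1}|(y,a')+H\sqrt{\iota\,\nu_{t+1}(y)}.
\end{align*}
Let $e_t=\sum_{x,a'}\nu_t(x,a')|\check G_t-G_t|(x,a')$ and $e_{H+1}=0$. All counts come from the same tails, so $\sum_{x,a'}\nu_t(x,a')\check P_t(y\mid x,a')=\nu_{t+1}(y)$. The counts at each step sum to $m$, so the Cauchy--Schwarz inequality gives $e_t\le e_{t+1}+2H\sqrt{SAm\iota}$. Hence $m|\check G_h-G_h|(s,a)=e_h\le2H^2\sqrt{SAm\iota}$.
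\end{proof}

\begin{lem}[Guarded policy and tests]\label{lem:guard}
In every episode of Phase 2, $V^{\tilde\pi}\ge V^{\hat\pi}-34H^3n^{-1/3}$. There are at most $6H\Lambda Kn^{-1/3}$ tests, and $\sum_kp_k\le7H\Lambda n$.
\end{lem}
\begin{proof}
Let $\xi=34H^2n^{-1/3}$ and let $a$ be certified at $(h,s)$. By Lemma~\ref{lem:transfer}, the quantity $z=\E^{\tilde\pi}[\sum_{t\ge h}u_t\mid s_h=s,a_h=a]$ is at most $6Hn^{-2/3}$. Lemma~\ref{lem:bonus} and Lemma~\ref{lem:trim}(ii) give $\tilde G_t-G_t^{\tilde\pi}\le2b_t+P_t^o(\tilde W_{t+1}-W_{t+1}^{\tilde\pi})_+$. Unrolling this,
\[
\tilde G_h(s,a)-G_h^{\tilde\pi}(s,a)\le\E^{\tilde\pi}\Big[\sum_{t\ge h}2b_t\ \Big|\ s_h=s,a_h=a\Big]\le4H\sqrt z+4Hz\le\xi.
\]

We show by backward induction that $W_h^{\tilde\pi}(s)\ge W_h^{\hat\pi}(s)-\xi$ at every state. If $\tilde\pi_h(s)=\hat\pi_h(s)$, this follows from the induction hypothesis and Lemma~\ref{lem:trim}(ii). Otherwise $\tilde\pi_h(s)$ is a certified action, and $W_h^{\tilde\pi}(s)\ge\tilde W_h(s)-\xi\ge W_h^{\hat\pi}(s)-\xi$. Now \eqref{eq:split} gives $V^{\tilde\pi}\ge V^{\hat\pi}-H\xi$.

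In a test, with empirical probability at least $p_k$, the policy takes an uncertified action and then follows $\tilde\pi$. Hence $p_kn^{-2/3}\le\hat\E^{\pi_k}Z_k\le6H\,\E^{\pi_k}Z_k$. By $\gG^z$, the sum of $p_k$ over the tests is at most $6H\Lambda n^{2/3}$. Tests have $p_k>n/K$ and the other episodes have $p_k\le n/K$. The last two claims follow.
\end{proof}

\begin{lem}\label{lem:d}
With $d_h=\bar W_h-\tilde W_h$ computed in episode $k$, we have $\sum_k\E^{\pi_k}\sum_hd_h(s_h)\le36H^4\Lambda n$, where $k$ ranges over Phase 2.
\end{lem}
\begin{proof}
Suppose that $(h,s)$ is not blocked, and let $a=\bar\pi_h(s)$. Then $d_h(s)\le\bar G_h(s,a)-\tilde G_h(s,a)\le\hat P_h(s,a)d_{h+1}$ by Lemma~\ref{lem:trim}(ii). Since $d_h\le H$ everywhere,
\[
d_h(s)\le H\sum_{t\ge h}\hat\Prb^{\bar\pi}\big((t,s_t)\text{ is blocked}\mid s_h=s\big).
\]
The policy that follows $\pi_k$ before step $h$ and $\bar\pi$ from then on belongs to $\Pi_k$. Thus $\hat\E^{\pi_k}d_h(s_h)\le H^2p_k$. Lemma~\ref{lem:transfer}, applied to $d_h(s_h)/H$, gives $\E^{\pi_k}d_h(s_h)\le eH^2(p_k+6\,\E^{\pi_k}Z_k)$. Sum over $h$ and $k$, using Lemma~\ref{lem:guard} and $\gG^z$.
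\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
\paragraph{Construction}
Let $\Delta=\frac18\min\{1,(R/n)^{1/3}\}$ and $\tau=2\Delta/R\le1/4$. The states are $x,y,w$. Actions matter only at $(3,x)$ and $(4,x)$.
\begin{itemize}
\item Step 1. The reward is $0$. The next state is $x$ with probability $\theta$ and $y$ otherwise.
\item Step 2. State $x$ pays $1$ and moves to $x$. States $y$ and $w$ pay $0$ and move to $y$.
\item Step 3. State $y$ pays $1/2$ and moves to $y$. At $x$, the action \emph{skip} does the same. The action \emph{probe} pays $0$, and moves to $x$ with probability $\tau$ and to $y$ otherwise. In $\gM_0$, state $w$ behaves like $y$. In $\gM_1$ and $\gM_2$, it pays $0$ and moves to $x$.
\item Step 4. States $y$ and $w$ pay $1/2$. At $x$, action $1$ has rewards in $\{0,1\}$ and action $2$ has rewards in $\{1/4,3/4\}$. Both means are $1/2$, except that action $i$ has mean $1/2-\Delta$ in $\gM_i$.
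\end{itemize}
The initial state is $y$, so the nominal system never visits $w$.

\paragraph{Values}
Fix a policy and let $p$ be its probability of probing at $(3,x)$. Put $\ell=0$ in $\gM_0$, and $\ell=\Delta\,\pi_4(i\mid x)$ in $\gM_i$ for $i=1,2$. Then $V_4(x)=1/2-\ell$ and $V_3(y)=1-\theta\ell$. Since $V_2(x)\ge1\ge V_2(y)=V_2(w)$, nature removes all the mass from $x$ in the first transition. Therefore
\[
V^\pi=V_2(y)=(1-\theta)V_3(y)+\theta\min V_3.
\]
In $\gM_0$ the minimum is $V_3(x)=1-p/2$. In $\gM_1$ and $\gM_2$ it is $V_3(w)=1/2-\ell$, for every $p$. Consequently
\begin{equation}\label{eq:loss}
V^*-V^\pi=\theta p/2\quad\text{in }\gM_0,\qquad V^*-V^\pi=\theta(2-\theta)\Delta\,\pi_4(i\mid x)\quad\text{in }\gM_i.
\end{equation}
One worst-case kernel of $\gM_0$ goes to $y$ at step 1, moves mass $\theta$ to $x$ at step 2, and is nominal afterwards. Its state distributions at steps 3 and 4 are the nominal ones. So $\gM_0$ has visitation ratio $1/(1-\theta)=2/(2-\rho)$.

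\paragraph{Tailored regret}
In $\gM_0$, play uniformly until the first visit to $(3,x)$. The reward there reveals the labels, and from then on we skip. The expected regret is at most $(\theta/4)/\theta\le1$. In $\gM_i$, play uniformly until the first visit to $(4,x)$, which has probability $\theta\tau/2$ in each episode. The two reward supports are disjoint, so one reward reveals the labels. From then on we avoid action $i$. The expected regret is at most $\theta\Delta\cdot2/(\theta\tau)=R$.

\paragraph{Lower bound}
Consider a learner with expected regret at most $n$ on $\gM_0$. An episode contains a probe with probability $\theta p$. By \eqref{eq:loss}, the expected number of probes in $\gM_0$ is at most $2n$, so the expected number of visits to $(4,x)$ is at most $2n\tau$. Let $\Prb_i$ be the law of the interaction with $\gM_i$. The only observable difference between the MDPs is the reward at $(4,x)$. The chain rule gives
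\[
\mathrm{KL}(\Prb_0\|\Prb_i)\le2n\tau\cdot\tfrac12\log\frac1{1-16\Delta^2}\le22n\tau\Delta^2=\frac{44n\Delta^3}{R}\le\frac18.
\]
By Pinsker's inequality, $\Prb_1$ and $\Prb_2$ are each within total variation $1/4$ of $\Prb_0$. Let $X\in[0,1]$ be the average over episodes of the probability given to action $1$ at $(4,x)$. By \eqref{eq:loss}, the expected regrets on $\gM_1$ and $\gM_2$ sum to at least
\[
\theta\Delta K(\E_1X+1-\E_2X)\ge\theta\Delta K/2.
\]
One of them is at least $\theta\Delta K/4$, which is the stated bound.\qed

\section{Proof of Theorem~\ref{thm:s}}\label{app:s}
Let $\kappa=\min\{\rho,2-\rho\}$. The states are $y$ and $w$. At step 1 both actions move to $y$. Action $1$ pays $\kappa/2$ and action $2$ pays $0$. At step 2, state $y$ pays $1$. State $w$ pays $1$ in $\gM_1$ and $0$ in $\gM_2$. The two MDPs generate identical observations.

Let $p$ be the probability of action $1$ at step 1. In $\gM_1$ the value is $1+\kappa p/2$, so the loss is $\kappa(1-p)/2$. In $\gM_2$, nature moves a total mass $\rho$ to $w$, at most $1$ from each action, starting with the likelier action. The value is
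\[
1+\kappa p/2-\rho/2-\kappa|p-1/2|.
\]
It is largest at $p=1/2$, and the loss is at least $\kappa|p-1/2|/2$. For every $p$ the two losses sum to at least $\kappa/4$, which gives the lower bound.

The uniform policy is optimal in $\gM_2$. In $\gM_1$, the first reward reveals the labels. So $R^*\le1$ in both.\qed

\section{Proof of Theorem~\ref{thm:f}}\label{app:f}
In both cases below, only the first action matters, and rewards are paid only at the last step. Action $2$ leads surely to a state $y$, and action $1$ never does. One episode therefore reveals the labels, and $R^*\le1$. Action $1$ will be optimal in one MDP of each pair and action $2$ in the other.

\subsection{The case $f'(\infty)=\infty$}
Here nature cannot leave the nominal support. As $p\uparrow1$,
\[
D_f\big((p^c,1-p^c)\,\|\,(p,1-p)\big)=pf(p^{c-1})+(1-p)f\Big(\frac{1-p^c}{1-p}\Big)\to0.
\]
Fix $p\in(0,1)$ for which this is at most $\rho$. Let $\phi\ge p^c$ be the largest first coordinate in the ball around $(p,1-p)$. Let $L$ be the least integer with $p^L\le1/(2K)$, and put $H=L+2$.

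Action $1$ leads to $x$. At each of the next $L$ steps, $x$ stays at $x$ with probability $p$ and otherwise moves to $x^+$. The states $x^+$ and $y$ are absorbing. At step $H$, state $x^+$ pays $1$ and state $y$ pays $1-\phi^L/2$. State $x$ pays $1$ in $\gM_1$ and $0$ in $\gM_2$.

The robust value of action $1$ is $1$ in $\gM_1$ and $1-\phi^L$ in $\gM_2$. So the wrong action loses $\phi^L/2$ in each. The two interactions agree until $(H,x)$ is visited, so their total variation distance is at most $Kp^L\le1/2$. As in Appendix~\ref{app:low}, one of the expected regrets is at least
\[
K\phi^L/8\ge(p/2)^cK^{1-c}/8.
\]
If $f(0)<\infty$, as for KL and $\chi^2$, then $pf(1/p)+(1-p)f(0)\to0$ as $p\uparrow1$. We can then choose $p$ with $\phi=1$, and the bound is $K/8$.

\subsection{The case $f'(\infty)<\infty$}
Subtracting $f'(\infty)(t-1)$ from $f$ does not change $D_f$. So assume $f'(\infty)=0$. Then $f$ is nonincreasing and $0<\rho<f(0)$. There is a unique $\theta\in(0,1)$ with $f(1-\theta)=\rho$, and $f(t)\le\rho$ exactly when $t\ge1-\theta$.

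For $p\in(0,1)$ and $z=(z_0,z_1)$, write $\bar z=(1-p)z_0+pz_1$. The likelihood ratios that nature can use against the distribution $(1-p,p)$ form the compact set
\[
\mathcal F_p=\{z\ge0:\ \bar z\le1,\ (1-p)f(z_0)+pf(z_1)\le\rho\}.
\]
The remaining mass $1-\bar z$ goes outside the support. By Jensen's inequality, $\bar z\ge1-\theta$ on $\mathcal F_p$. If equality holds, then $f$ is affine between $z_0$ and $z_1$. For $j\in\{0,1\}$, let
\[
g_j(p)=\min_{z\in\mathcal F_p}\big\{pz_1+j(\bar z-1+\theta)\big\}.
\]
The point $z_0=z_1=1-\theta$ is feasible, so $0\le g_0(p)\le g_1(p)\le1-\theta$.

\begin{lem}\label{lem:rigid}
If $g_0(p)=g_1(p)$ for all $p\in(0,1)$, then $D_f$ is a multiple of the $\ell_1$ distance.
\end{lem}
\begin{proof}
For each $p$, take a minimizer $z$ of $g_1(p)$. By the hypothesis, it has $\bar z=1-\theta$ and it minimizes $z_1$ over $\mathcal F_p$.

First let $p$ be close to $1$. A point with $z_1=0$ and $\bar z\le1$ has divergence at least $pf(0)+(1-p)f(1/(1-p))$, which tends to $f(0)>\rho$. So $z_1>0$. Since $\bar z<1$, we can raise $z_0$ slightly. If this lowered $f(z_0)$, we could then lower $z_1$, which is impossible. By convexity and monotonicity, $f$ is therefore constant on $[z_0,\infty)$. As $f$ is not affine near $1$, we get $z_0\ge1$ and hence $z_1<1-\theta$. Since $f$ is affine on $[z_1,z_0]$, the same reason forces $z_0=1$. Thus $f=0$ on $[1,\infty)$, and $f$ is affine on $[t_0,1]$ for some $t_0<1-\theta$.

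Next fix any $t\in(0,1-\theta)$, and let $p$ be so small that $(1,t)\in\mathcal F_p$. Then $z_1\le t$ and $z_0>1-\theta$, so $f$ is affine on $[t,1-\theta]$. This interval overlaps $[t_0,1]$ in more than a point. Hence $f$ is affine on $(0,1]$, and $f(t)=\kappa(1-t)_+$ for some $\kappa>0$. This gives $D_f(q\|q')=\frac\kappa2\|q-q'\|_1$.
\end{proof}

By Lemma~\ref{lem:rigid} we can fix $p$ with $g_0(p)<g_1(p)$. Define $v\in[0,1]$ by $(1-\theta)v=(g_0(p)+g_1(p))/2$, and take $H=2$. Action $1$ leads to $x_1$ with probability $p$ and to $x_0$ otherwise. A fourth state $w$ is unreachable. In the MDP with index $j\in\{0,1\}$, give the states $x_0,x_1,y,w$ the scores $0,1,v,-j$. A state with score $t$ pays $(1+t)/2$ at step 2.

It is optimal for nature to send to $w$ all the mass that leaves the support. Measured in scores, the robust values of actions $1$ and $2$ are therefore
\[
g_j(p)-j\theta\qquad\text{and}\qquad(1-\theta)v-j\theta.
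\]
Action $2$ is optimal for $j=0$ and action $1$ for $j=1$. In both MDPs the wrong action loses $(g_1(p)-g_0(p))/4$ in reward. The observations are identical, so one of the expected regrets is at least $(g_1(p)-g_0(p))K/8$.\qed

\section{Proof of Claim~\ref{claim}}\label{app:claim}
At step 1, both actions pay $0$ and move to $y$. At step 2, state $y$ pays $1/2$. At the unreachable state $w$, one action pays $1$ and the other pays $0$. A policy that gives probability $p$ to the better action at $w$ has value $(1-\theta)/2+\theta\min\{1/2,p\}$. The uniform policy is optimal under every relabeling, so $R^*=0$. A deterministic policy loses $\theta/2$ under one of the two labelings at $w$, and the observations do not depend on the labeling. The two expected regrets therefore sum to $\theta K/2=\rho K/4$.\qed

\section{Auxiliary lemmas}
\begin{lem}[Trimmed means]\label{lem:trim}
Let $p$ be a distribution on $\gS$ and let $W,W'\in\mathbb R^{\gS}$.
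\begin{enumerate}
\item[(i)] $\sigma_p(W)=T_p(W)+\theta\min W$. Consequently \eqref{eq:split} holds.
\item[(ii)] $T_p(W)-T_p(W')\le p(W-W')_+$. In particular $T_p$ is monotone.
\item[(iii)] If $0\le W\le B$, then $|T_p(W)-T_{p'}(W)|\le B\sup_v|p(W>v)-p'(W>v)|$ for every distribution $p'$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) A distribution $q'$ has $\|q'-p\|_1\le2\theta$ if and only if $\sum_s\min\{q'(s),p(s)\}\ge1-\theta$. This holds if and only if $q'=q+\theta\mu$, where $q$ is feasible for $T_p$ and $\mu$ is any distribution. Minimize over $q$ and $\mu$ separately. Equation \eqref{eq:split} follows by backward induction, since $\sigma_p(W+c)=T_p(W)+\theta\min W+c$ for a constant $c$.

(ii) If $q$ attains $T_p(W')$, the difference is at most $q(W-W')\le p(W-W')_+$.

(iii) The minimizer deletes the top mass $\theta$, so $T_p(W)=\int_0^B(p(W>v)-\theta)_+\,dv$.
\end{proof}

\begin{lem}[Change of model]\label{lem:transfer}
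On $\gG^p$, for every policy $\pi$ and every $[0,1]$-valued function $\Phi$ of the states and actions at the steps that appear in $Z$,
\[
\E^\pi\Phi\le e\,\hat\E^\pi[\Phi+Z]\qquad\text{and}\qquad\E^\pi Z\le6H\,\hat\E^\pi Z.
\]
Both inequalities also hold with $\E^\pi$ and $\hat\E^\pi$ exchanged. They also hold for trajectories started from any $(h,s,a)$, with $Z$ summed over $t\ge h$.
\end{lem}
\begin{proof}
Fix $(t,s,a)$ and $F\in[0,1]^{\gS}$. If $N=N_t(s,a)\ge1$, then $\gG^p$ and the inequality $\sqrt{2x\iota/N}\le x/(2H)+H\iota/N$ give
\[
|\hat P_tF-P_t^oF|\le\frac{P_t^oF}{2H}+\frac{2HS\iota}{N}.
\]
Since $(1-\frac1{2H})^{-1}\le1+\frac1H\le2$, it follows that
\[
P_t^oF\le(1+\tfrac1H)\hat P_tF+u_t,\qquad\hat P_tF\le(1+\tfrac1H)P_t^oF+u_t.
\]
Both bounds are trivial when $u_t=1$.

Let $\Phi_t$ be the nominal expectation of $\Phi$ when the trajectory is continued from a given history up to $(s_t,a_t)$. The first bound gives $\Phi_t\le(1+\frac1H)\hat\E^\pi[\Phi_{t+1}\mid\text{history}]+u_t(s_t,a_t)$. Unrolling this, with $(1+\frac1H)^H\le e$, proves the first claim. For the second, take $\Phi=Z/H$ and use $e(1+H)\le6H$. The argument is symmetric in the two models and can start at any step.
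\end{proof}
\end{document}
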